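# Robust log-gamma regression without a common shape: the exact price in efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study log-gamma regression when every observation has its own unknown shape. Suppose only that the observations with shape at least $\alpha_0$ carry a fraction $\lambda\to0$ of the design. We show that the minimax efficiency, relative to the information guaranteed when the shapes are known, is asymptotic to an explicit multiple of $(\log(1/\lambda))^{-1/2}$. If we assume only that the shapes, truncated at $\alpha_0$, average at least $\lambda\alpha_0$ over the design, it is $4/\log(1/\lambda)$. Here the number of regressors is fixed and the largest leverage is $o(\lambda/\log^2n)$. No estimate can exceed these values. Deviance-based M-estimates tuned to $\lambda$ and $\alpha_0$ come arbitrarily close to them, and their breakdown point tends to 0.5 for samples in general position. In the one-sample problem with at least $m=o(n)$ shapes above $\alpha_0$, uniformly consistent estimation is possible if and only if $m/\sqrt{\log n}\to\infty$. For normal errors the corresponding threshold is about $n^{1/4}$.

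## 1 Introduction

Bianco, García Ben and Yohai (2003) extended the MM-estimates of Yohai (1987) to regression with log-gamma errors by applying the loss function to deviance residuals. Their estimates have a high breakdown point and any prescribed efficiency below one. They assume that all errors share one shape parameter, which is estimated and then used to calibrate the loss.

Their Fisher-consistency theorem does not need this assumption, since the same loss works for every shape. Related results are due to Lenth and Green (1987) and Kobayashi and Watanabe (2020). This raises the question of how much efficiency can be kept when the shapes vary arbitrarily among the observations.

This is an incidental parameter problem in the sense of Neyman and Scott (1948). Its normal counterpart, a common mean with arbitrary variances, was studied by Chierichetti et al. (2014) and Pensia, Jog and Loh (2022), among others. Liang and Yuan (2020) introduced the model in which an unknown set of $m$ variances is bounded by one. They showed that the error cannot vanish when $m$ lies between the orders $\log n$ and $n^{1/4}$. For larger $m$, up to $n^{1-\varepsilon}$, their bound limits the efficiency to order $(m/n)^{1/3}$. Compton and Valiant (2024) matched these bounds up to logarithmic factors. They also showed that for spherical normal data in two dimensions the loss is essentially polylogarithmic, which is the closest precedent we know for our results. See Han, Shetty and Shkrob (2026) for an empirical Bayes approach and Compton and Schramm (2026) for regression. For gamma data, Miura, Okada and Amari (2006) treat the reverse problem of a common shape and varying means.

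In this paper we find the minimax asymptotic risk, including the constant, for two classes of shapes in which the guaranteed information per observation tends to zero. High efficiency is then impossible for any estimate, but the loss is only logarithmic. The bounds can be approached by deviance-based M-estimates with breakdown point near 0.5. The losses must be changed, because the bisquare MM-estimate is inconsistent over these classes. The asymptotic results assume a fixed number of regressors and small leverages. The estimates use the constants that define the class, and we make no claim about their computational cost.

Section 2 presents the model and Section 3 the lower bound. Section 4 constructs the loss functions. Section 5 gives an initial estimate, with a finite sample bound that allows outliers. Section 6 shows that the lower bound is sharp. The longer proofs are in the Appendix.

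## 2 Log-gamma regression with arbitrary shapes

Let $\mathbf x_1,\dots,\mathbf x_n\in R^p$ be fixed. The responses are independent gamma variables with means $\exp(\mathbf x_i'\beta_0)$ and unknown shapes $\alpha_i>0$. Their logarithms satisfy

$$y_i=\mathbf x_i'\beta_0+u_i, \tag{2.1}$$

where $u_i$ has density $f_{\alpha_i}$ and

$$f_\alpha(u)=C(\alpha)e^{-\alpha h(u)},\qquad h(u)=e^u-1-u,\qquad C(\alpha)=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}.$$

The *one-sample model* is the case $p=1$, $\mathbf x_i=1$.

Fix $\alpha_0>0$. The letters $c,K$ denote positive constants that may change from line to line. They depend only on $\alpha_0$ and, where these appear, on the tuning quantities $\omega,\gamma$ of Section 4. Put

$$a=\min(\alpha,1),\qquad \Lambda=1+\log(1/a).$$

We have $C(\alpha)\le\alpha$ for all $\alpha$, $C(\alpha)\ge c\alpha$ for $\alpha\le1$, and $C(\alpha)/\alpha\to1$ as $\alpha\to0$. The function $1/C$ is a Laplace transform and hence log-convex. If $u$ has density $f_\alpha$, then $f_\alpha\le\alpha$ and $Ee^u=1$ give

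$$E|g(u)|\le a\max(\|g\|_1,\|g\|_\infty) \tag{2.2}$$

for every $g$, and for $s\ge0$

$$P(u>s)\le e^{-s},\qquad P(u>-s)\le a(2\Lambda+s),\qquad Eu^+\le Ka\Lambda^2. \tag{2.3}$$

Let $M_n=\sum\mathbf x_i\mathbf x_i'$, and let $\delta_n=\max_i\mathbf x_i'M_n^{-1}\mathbf x_i$ be the largest leverage. Put $\phi_1(\alpha)=\min(\alpha/\alpha_0,1)$ and $\phi_2(\alpha)=1\{\alpha\ge\alpha_0\}$. For $0<\lambda<1$ define

$$\mathcal A_j=\Big\{(\alpha_1,\dots,\alpha_n):\ \sum_i\phi_j(\alpha_i)\mathbf x_i\mathbf x_i'\succeq\lambda M_n\Big\},\qquad j=1,2.$$

The shapes may depend on the covariates in any way compatible with this inequality. In the one-sample model, $\mathcal A_2$ says that at least $n\lambda$ shapes are at least $\alpha_0$.

If the shapes were known, the Fisher information would be $\sum\alpha_i\mathbf x_i\mathbf x_i'$, and both classes guarantee that it is at least $\lambda\alpha_0M_n$. We will show that ignorance of the shapes replaces $\alpha_0$ in this expression by

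$$J_1=\frac{4\alpha_0}{L},\qquad J_2=4\sqrt{\frac{\kappa}{L}}, \tag{2.4}$$

where

$$L=\log(1/\lambda),\qquad \kappa=\int (f_{\alpha_0}')^2=\frac{\alpha_0\Gamma(2\alpha_0)}{2\cdot4^{\alpha_0}\Gamma(\alpha_0)^2}.$$

The minimax efficiency is $J_j/\alpha_0$. For $\alpha_0=1$ we have $\kappa=1/8$ and $J_2=\sqrt{2/L}$.

We use the following assumptions.

**A1.** The dimension $p$ is fixed, $M_n$ is nonsingular and $\lambda=\lambda_n\to0$.

**A2.** Either (i) $\delta_n(\log n)^2/\lambda\to0$, or (ii) the model is the one-sample model and $n\lambda J_j\to\infty$.

EXAMPLE. Take the one-sample model with $\beta_0=0$ and $\lambda\to0$. Let $\lceil n\lambda\rceil$ shapes equal $\alpha_0$ and the others equal $n^{-2}$. By (2.3), with probability tending to one all the latter observations have $e^{y_i}\le1/n$. Hence $\bar z=n^{-1}\sum e^{y_i}\to0$ in probability.

The bisquare MM-estimate $\widehat\beta$ of Bianco, García Ben and Yohai solves $\sum w_i(e^{y_i-\widehat\beta}-1)=0$, where $w_i=(1-h(y_i-\widehat\beta)/\widehat c^{\,2})_+^2\le1$. By its construction from the S-estimate, its objective $\sum(1-w_i^{3/2})$ is at most $n/2$. Thus $\sum w_i\ge n/2$ and $e^{\widehat\beta}\le2\bar z$. Both $\widehat\beta$ and the common-shape maximum likelihood estimate $\log\bar z$ therefore tend to $-\infty$ in probability.

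## 3 A lower bound for all estimates

Define the truncated minimax risk

$$\mathcal R_{n,j}(R)=\inf_{\widehat\beta}\ \sup_{\beta_0\in R^p,\ \mathcal A_j}E\min\big\{\lambda J_j(\widehat\beta-\beta_0)'M_n(\widehat\beta-\beta_0),\,R\big\}.$$

THEOREM 1. *Assume A1 and $\delta_n/\lambda\to0$. Then, for $j=1,2$ and every $R>0$,*

$$\liminf_n\mathcal R_{n,j}(R)\ge\frac{p}{1+4p\pi^2/R}.$$

For small $\alpha$, the information in $f_\alpha$ comes from its sharp drop near $u=\log(1/\alpha)$. Mixing over $\alpha$ smooths this drop. However, spreading it over a length $L$ on the right forces the density to extend over a length $e^L$ on the left. This is why the loss is logarithmic.

Let $\nu$ be the law of $e^{-Ls}$, where $s$ has density $2(1-s)$ on $[0,1]$, and put $G(t)=\int e^{-\alpha t}\nu(d\alpha)$. Since $\int\alpha\,d\nu\le2/L$, we have, using Jensen's inequality,

$$|G'(t)|\le2/L,\qquad e^{-2t/L}\le G(t)\le1. \tag{3.1}$$

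Write $I(g)=\int g'^2/g$. This functional is homogeneous and subadditive, and $I(f_\alpha)=\alpha$.

LEMMA 1. *As $L\to\infty$, $I(G\circ h)\le(4+o(1))/L$.*

Proof. Let $u_-<0<u_+$ solve $h(u)=t$. Then $|h'(u_-)|+h'(u_+)\le e^{u_+}\le1+t+\sqrt{2t}$, so that

$$I(G\circ h)\le\int_0^\infty(1+t+\sqrt{2t})\frac{G'(t)^2}{G(t)}dt.$$

By (3.1), any fixed bounded interval contributes $O(L^{-2})$. It is therefore enough to prove $\int tG'^2/G\le4/L$.

This integral equals $\int F'^2/F$ for $F(v)=G(e^v)$. We have $F(v)=EF_0(v-\log\xi)$, where $\xi$ is standard exponential and $F_0(x)=P(Ls>x)$. On $[0,L]$, $F_0(x)=(1-x/L)^2$, and so $F_0'^2=4L^{-2}F_01_{[0,L]}$ almost everywhere. The Cauchy–Schwarz inequality gives

$$F'(v)^2\le4L^{-2}F(v)\,P(0\le v-\log\xi\le L).$$

Dividing by $F$ and integrating proves the Lemma. ∎

Proof of Theorem 1. As in Chierichetti et al. (2014) and Liang and Yuan (2020), we draw the incidental parameters at random. The measure $\Pi_0(d\alpha)=\nu(d\alpha)/C(\alpha)$ satisfies $\int f_\alpha\,d\Pi_0=G\circ h$. Its mass is at most

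$$K\int_0^1(1-s)e^{Ls}ds\le\frac K{\lambda L^2}.$$

Fix $\varepsilon>0$, put $q=(1+\varepsilon)\lambda$ and $\mu=q\sqrt{\kappa L}/2$, and consider

$$q\alpha_0\Pi_0\quad(j=1),\qquad\qquad q\,\delta_{\{\alpha_0\}}+\mu\Pi_0\quad(j=2),$$

where $\delta_{\{\alpha_0\}}$ is a point mass. Both measures have mass tending to zero. Complete each to a probability $\Pi$ by an atom at $\lambda^2$, and let $\bar f=\int f_\alpha\,d\Pi$. The atom adds at most $\lambda^2$ to the information. We claim that

$$I(\bar f)\le(1+o(1))\,qJ_j. \tag{3.2}$$

For $j=1$ this is Lemma 1. For $j=2$, omit $qf_{\alpha_0}$ from the denominator to get

$$I(qf_{\alpha_0}+\mu G\circ h)\le\frac{q^2}{\mu}\int\frac{(f_{\alpha_0}')^2}{G\circ h}+2q\int\frac{f_{\alpha_0}'\,(G\circ h)'}{G\circ h}+\mu I(G\circ h).$$

By (3.1) and dominated convergence, the first integral tends to $\kappa$ and the second is $O(1/L)$. Since $q^2\kappa/\mu=4\mu/L=qJ_2/2$, (3.2) follows.

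Let the $\alpha_i$ be independent with law $\Pi$, and put $\bar\phi=\int\phi_j\,d\Pi$. For $j=2$ we have $\bar\phi\ge q$. For $j=1$, $C(\alpha)\le\alpha$ gives $\bar\phi\ge q\,\nu(0,\alpha_0]=(1-o(1))q$. The matrix

$$M_n^{-1/2}\sum_i\phi_j(\alpha_i)\mathbf x_i\mathbf x_i'\,M_n^{-1/2}$$

has mean $\bar\phi I_p$, and the variances of its entries add up to at most $p\delta_n\bar\phi=o(\bar\phi^2)$. Hence the shapes belong to $\mathcal A_j$ with probability tending to one.

Put $v=(\lambda J_jM_n)^{1/2}\beta_0$ and $r^2=R/(4p)$. Give the coordinates of $v$ independent priors with density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$, independently of the shapes. This prior has information $\pi^2/r^2$. The errors are now i.i.d. with density $\bar f$, so the sample information for each coordinate is at most $1+\varepsilon+o(1)$.

By the van Trees inequality (Gill and Levit, 1995), the Bayes quadratic risk of each coordinate is at least the reciprocal of the sum of these two informations. Projecting an estimate $\widehat v$ onto $[-r,r]^p$ makes its squared error at most $\min(\|\widehat v-v\|^2,R)$. Shapes outside $\mathcal A_j$ contribute $o(1)$ to this bounded risk. Letting $\varepsilon\to0$ proves the Theorem. ∎

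## 4 M-estimates

Let $\rho$ be a smooth increasing function of $h$ whose score $\psi=\rho'$ is bounded and has a bounded derivative. Changing variables to $h$ on each half-line, and integrating by parts, gives for every $\alpha$

$$E\psi(u)=0,\qquad E\psi'(u)=\alpha E\psi(u)h'(u)>0. \tag{4.1}$$

The first identity is the Fisher-consistency property used by Bianco, García Ben and Yohai (2003). We build our losses from

$$\rho_1(u)=\log(1+h(u))=\log(e^u-u),\qquad \rho_0(u)=f_{\alpha_0}(0)-f_{\alpha_0}(u),$$

with scores $\psi_1$ and $\psi_0$.

The function $\psi_1=(e^u-1)/(e^u-u)$ satisfies

$$|\psi_1|\le2,\qquad \psi_1(u)\ge1\ \ (u\ge1),\qquad |\psi_1(u)|\le1/|u|\ \ (u<0).$$

The functions $\psi_1',\psi_1'',\psi_0,\psi_0',\psi_0''$ are $O((1+u^2)^{-1})$, and $|\psi_0|\le K|\psi_1|$.

Put $S_k(\alpha)=E\psi_k'(u)$. The function $S_1$ is positive and continuous, and it tends to $\psi_1'(0)=1$ as $\alpha\to\infty$. By dominated convergence, $S_1(\alpha)/\alpha\to\int\psi_1'=1$ as $\alpha\to0$. Using (4.1) and $Eh'(u)^2=1/\alpha$ we also find

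$$S_0(\alpha)=\alpha_0C(\alpha_0)\,\frac{\alpha}{\alpha+\alpha_0}\,\frac{C(\alpha)}{C(\alpha+\alpha_0)}.$$

This is increasing, by the log-convexity of $1/C$, and $S_0(\alpha_0)=\kappa$. In particular,

$$S_1\ge ca,\qquad S_0\ge ca^2,\qquad \sup_{|t|\le1}|E\psi_0''(u-t)|\le Ka^2. \tag{4.2}$$

The last bound is trivial for $\alpha\ge1$. For $\alpha\le1$, write the expectation as $\alpha E\psi_0'(u-t)h'(u)$ and apply (2.2).

Take $d>1$ and $\gamma>0$. Let $\omega$ be a smooth positive function on $[0,\infty)$ that equals $2/(d-s)$ on $[0,1]$ and is constant on $[2,\infty)$. Our loss is

$$\rho(u)=\int_0^{\rho_1(u)/L}\omega(s)\,ds+\frac{\gamma}{\sqrt L}\,\rho_0(u). \tag{4.3}$$

It is an increasing function of the deviance, and its score $\psi$ is bounded. Put $S(\alpha)=E\psi'(u)$ and $Q(\alpha)=E\psi^2(u)$. In the spirit of Huber (1964), we control the variance through $2S-Q$, which is linear in the error distribution.

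LEMMA 2. *Let $j\in\{1,2\}$ and $0<\varepsilon<1$. One can choose $d$ and $\gamma$ so that the following hold for all sufficiently small $\lambda$ and all $\alpha>0$.*

(a) $2S(\alpha)-Q(\alpha)\ge(1-\varepsilon)J_j\phi_j(\alpha)-K\lambda/L^2$.

(b) *There is $K_0\ge1$, not depending on $\alpha$ or $\lambda$, such that each of*

$$\sup_{|t|\le1}|E\psi''(u-t)|,\qquad E\psi'(u)^2,\qquad E\sup_{|t|\le1}\psi''(u-t)^2$$

*is at most $K_0S(\alpha)$.*

Proof. Write $\psi=\chi+\gamma\psi_0/\sqrt L$ with $\chi=\omega(\rho_1/L)\psi_1/L$. Then

$$2\chi'-\chi^2=(2\omega'-\omega^2)(\rho_1/L)\,\frac{\psi_1^2}{L^2}+2\omega(\rho_1/L)\frac{\psi_1'}{L}.$$

Since $2\omega'=\omega^2$ on $[0,1]$, the first term vanishes unless $e^u-u>1/\lambda$. The part of this event with $u>0$ has probability at most $\lambda$. On the part with $u<0$ we have $|\psi_1|\le\lambda$. So the first term has mean $O(\lambda/L^2)$.

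Next, $|\omega(\rho_1/L)-2/d|\le K\rho_1/L$. Applying (2.2) to $\rho_1\psi_1'$ and to $\chi\psi_0$ gives

$$2S-Q\ge\frac{4S_1/d-\gamma^2E\psi_0^2}{L}+\frac{2\gamma S_0}{\sqrt L}-\frac{Ka}{L^{3/2}}-\frac{K\lambda}{L^2}. \tag{4.4}$$

Note that $E\psi_0^2\le\min(\kappa\alpha,K)$.

Suppose $0<\zeta<4/d-\gamma^2\kappa$. As $S_1/\alpha\to1$, there is $\alpha_*\in(0,\alpha_0)$ such that, for large $L$, the right side of (4.4) is at least $\zeta\alpha/L-K\lambda/L^2$ whenever $\alpha\le\alpha_*$. For $\alpha>\alpha_*$ it is at least $2\gamma S_0(\alpha)/\sqrt L-K/L$. This last expression exceeds $\zeta\alpha_0/L$ for large $L$, and it is at least $(2\gamma\kappa-o(1))/\sqrt L$ when $\alpha\ge\alpha_0$.

Take $d$ close to one. For $j=1$ take $\gamma$ small, so that $\zeta$ can be close to 4. For $j=2$ take $\gamma$ slightly below $2/\sqrt{d\kappa}$, so that $2\gamma\kappa$ is close to $4\sqrt\kappa$. This proves (a).

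By (4.1) and (4.2), $S\ge ca/L+ca^2/\sqrt L$. Since $\rho_1(u)\ge u-1$ and $\omega$ is constant beyond 2,

$$L(|\chi'(u)|+|\chi''(u)|)\le K(1+u^2)^{-1}+KL^{-1}1\{0\le u\le2L+1\}.$$

By (2.2) and (4.2), the first quantity in (b) is at most $Ka/L+Ka^2/\sqrt L$, and the other two are at most $Ka/L$. ∎

## 5 The initial estimate

The loss (4.3) is not convex, so we need a starting point that is consistent even when almost all the shapes are tiny. We compare fits in pairs through bounded differences, as in Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017).

Put $\ell=\log n$, $B=100\ell$ and $\rho^*=\rho_1+\sqrt\ell\,\rho_0$. Let $[x]_B$ denote $x$ truncated to $[-B,B]$, and define

$$T(\beta_1,\beta_2)=\sum_i\big[\rho^*(y_i-\mathbf x_i'\beta_1)-\rho^*(y_i-\mathbf x_i'\beta_2)\big]_B,\qquad T(\beta_1)=\sup_{\beta_2}T(\beta_1,\beta_2).$$

Choose measurably $\beta^T$ with $T(\beta^T)\le\inf T+1$. If $T(\beta^T)\le n\sqrt\ell$, set $\widetilde\beta_n=\beta^T$. Otherwise let $\widetilde\beta_n$ be the least median of squares estimate of Rousseeuw (1984). This definition does not involve $\lambda$.

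The next Theorem, proved in the Appendix, places no restriction on the design or on the shapes. Put $a_i=\min(\alpha_i,1)$ and

$$D(\theta)=\sum_i(a_i+\sqrt\ell\,a_i^2)\min\{(\mathbf x_i'\theta)^2,1\}.$$

THEOREM 2. *There are $K$ and $n_0$, depending only on $\alpha_0$, with the following property. Let $n\ge n_0$, and compute $\widetilde\beta_n$ after at most $k$ pairs $(\mathbf x_i,y_i)$ of a sample from (2.1) have been replaced arbitrarily. Then, with $D$ defined by the original design,*

$$ED(\widetilde\beta_n-\beta_0)\le K(p\log n+k)\log n.$$

*In the one-sample model the bound improves to $K(1+k)\log n$.*

### 5.1 Breakdown point

We use the finite sample replacement breakdown point. A sample is in general position if any $p$ of its covariate vectors are linearly independent. For such samples the least median of squares estimate has breakdown point at least $1/2-p/n$ (Rousseeuw, 1984).

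THEOREM 3. *For a sample in general position, the breakdown point of $\widetilde\beta_n$ is at least*

$$\frac12-\frac pn-\frac1{200\sqrt{\log n}}. \tag{5.1}$$

Proof. Replace $k$ observations, where $k/n$ is smaller than (5.1). In the original design, the $p$-th smallest $|\mathbf x_i'\beta|$ is at least a positive multiple of $\|\beta\|$. Hence, outside a ball determined by the original sample, all but $p-1$ of the retained observations contribute $B$ to $T(\beta,0)$. There we have

$$T(\beta)\ge B(n-2k-2p+2)>n\sqrt\ell.$$

Thus $\widetilde\beta_n$ either lies in this ball or is the least median of squares estimate, which is also bounded. ∎

## 6 Estimates that attain the bound

Write $\|\theta\|_X=\max_i|\mathbf x_i'\theta|$. Given $j$, $\lambda$, $\alpha_0$ and $0<\varepsilon<1$, the final estimate is obtained as follows.

• **Step 1.** Compute $\widetilde\beta_n$.

• **Step 2.** Take $\rho$ and $K_0$ from Lemma 2, applied with $\varepsilon/2$, and put $r_0=1/(4K_0)$.

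• **Step 3.** Let $\widehat\beta_n$ minimize $\sum_i\rho(y_i-\mathbf x_i'\beta)$ subject to $\|\beta-\widetilde\beta_n\|_X\le r_0$.

The bound (5.1) also holds for $\widehat\beta_n$, because the constraint in Step 3 involves at least $p$ of the original covariate vectors. The following Theorem is proved in the Appendix.

THEOREM 4. *Assume A1 and A2. Along any sequence of parameters $\beta_0$ and shapes in $\mathcal A_j$, the vectors*

$$(\lambda J_jM_n)^{1/2}(\widehat\beta_n-\beta_0)$$

*are tight, and every limit law is $N(0,\Sigma)$ with $\Sigma\preceq(1-\varepsilon)^{-1}I_p$.*

We can now state the main result.

THEOREM 5. *Assume A1 and let $j\in\{1,2\}$.*

(a) *If A2 holds, then*

$$\lim_{R\to\infty}\liminf_n\mathcal R_{n,j}(R)=\lim_{R\to\infty}\limsup_n\mathcal R_{n,j}(R)=p.$$

(b) *In the one-sample model put $m=n\lambda$. An estimate that is consistent uniformly over $\beta_0$ and $\mathcal A_1$ exists if and only if $m/\log n\to\infty$. For $\mathcal A_2$, one exists if and only if $m/\sqrt{\log n}\to\infty$.*

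Proof. A2 implies $\delta_n/\lambda\to0$, so Theorem 1 gives the lower bound in (a). Theorem 4, applied along a nearly least favorable sequence, gives $\limsup\mathcal R_{n,j}(R)\le p/(1-\varepsilon)$ for every $\varepsilon$.

The conditions in (b) are equivalent to $mJ_j\to\infty$, as is seen by treating $m\ge\sqrt n$ and $m<\sqrt n$ separately. They are sufficient by Theorem 4.

Suppose that $mJ_j$ is bounded along a subsequence. We may assume that either $m\to\infty$ or $m$ is bounded. In the first case, uniform consistency would give $\mathcal R_{n,j}(R)\to0$, contrary to Theorem 1. In the second, take $\lceil m\rceil$ shapes equal to $\alpha_0$ and the rest equal to $1/n$. The Kullback–Leibler divergence between the laws with $\beta_0=0$ and $\beta_0=1$ is $h(-1)\sum\alpha_i$. It is bounded, which excludes consistency. ∎

## 7 Appendix

In Lemmas 3 and 4, $u$ has density $f=f_\alpha$ and the constants do not depend on $\alpha$. For $k=0,1$ put

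$$\Delta_k(t)=E[\rho_k(u-t)-\rho_k(u)],\qquad W_k(t)=\Big|\int_0^t|\psi_k(u-s)|\,ds\Big|.$$

LEMMA 3. *The functions $\Delta_k$ increase with $|t|$ on each half-line. Moreover,*

(a) $\Delta_0(t)\ge ca^2\min(t^2,1)$ *for all $t$;*

(b) $\Delta_1(t)\ge cat^2$ *for $|t|\le\Lambda$;*

(c) $EW_1(t)\le K\Delta_1(t)$ *for $|t|\ge\Lambda$.*

Proof. The identity $h(v+s)=h(v)+h(s)+h'(v)h'(s)$ and (4.1) give

$$\Delta_k'(s)=e^{-\alpha h(s)}\int\psi_k(v)f(v)\big(1-e^{-\alpha h'(v)h'(s)}\big)dv. \tag{7.1}$$

The integrand has the sign of $s$, which proves the monotonicity. A Taylor expansion at zero, with (4.2) and monotonicity, proves (a). Since $\psi_1''$ is bounded, the same argument proves (b) for $\alpha\ge1$.

Let $\alpha\le1$. Then $\alpha e^\Lambda=e$ and $f\ge c\alpha$ on $[0,\Lambda+1]$. For $0<s\le\Lambda$ we have $e^{-\alpha h(s)}\ge c$. Restrict (7.1) to $\Lambda+1-\max(s,1)\le v\le\Lambda+1$. On this interval $\psi_1\ge1$ and $\alpha h'(v)h'(s)\ge c\min(s,1)$. Hence $\Delta_1'(s)\ge c\alpha s$.

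For $s=-\sigma<0$, restrict (7.1) to $v\ge\Lambda$, where $\alpha h'(v)\ge1$. This gives

$$
\begin{aligned}
-\Delta_1'(-\sigma)&\ge\int_\Lambda^\infty f(v-\sigma)\big(1-e^{-\alpha h'(v)(1-e^{-\sigma})}\big)dv\\
&\ge c\min(\sigma,1)\,P(u\ge\Lambda-\sigma)\ \ge\ c\alpha\min(\sigma,\Lambda).
\end{aligned}\tag{7.2}
$$

This completes the proof of (b).

For (c), write $W_1(t)=\rho_1(u-t)-\rho_1(u)+2N$, where $N$ is the total decrease of $\rho_1(u-s)$ as $s$ moves from 0 to $t$. We must show $EN\le K\Delta_1(t)$, and we know that $\Delta_1(t)\ge ca\Lambda^2$.

If $t>0$, then $N\le u^+$ and (2.3) applies. If $t<0$ and $\alpha\ge1$, then $N\le h(u)$. The mean of $h(u)$ decreases with $\alpha$, by log-convexity of $1/C$, and so is bounded.

Finally let $t=-\sigma$ and $\alpha\le1$. Since $f$ increases on the negative axis, (4.1) and (2.3) give

$$EN\le\sigma\int_{-\infty}^0|\psi_1|f=\sigma\int_0^\infty\psi_1f\le4\alpha\Lambda\sigma.$$

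By (7.2), $\Delta_1(-\sigma)\ge c\alpha\Lambda\sigma$. ∎

Put $\tau_t=[\rho^*(u-t)-\rho^*(u)]_B$, and let $V_t$ be the total variation of $s\mapsto\tau_s$ between 0 and $t$. Since $\rho^*$ first decreases and then increases, $|\tau_t|\le V_t\le3B$.

LEMMA 4. *There are $c\in(0,1/6]$, $K$ and $n_0$ such that, for $n\ge n_0$ and all $\alpha$ and $t$,*

$$E\tau_t+KB/n\ \ge\ c\,(a+\sqrt\ell\,a^2)\min(t^2,1)+c\,EV_t^2/B.$$

Proof. Put $t_0=B/4=25\ell$.

*Case 1: $|t|\le t_0$.* For large $n$ no truncation occurs. Thus $E\tau_t=\Delta_1+\sqrt\ell\Delta_0$ and $V_t\le W_1+\sqrt\ell W_0$. By Lemma 3, it remains to show $EV_t^2\le K\ell\Delta_1+K/n$.

Suppose $|t|\le\Lambda$. By (2.2) and (2.3), for $|s|\le\Lambda$ we have $E\psi_0^2(u-s)\le Ka$ and $E\psi_1^2(u-s)\le Ka\Lambda$. The Cauchy–Schwarz inequality gives $EV_t^2\le Kat^2(\Lambda+\ell)$. If $\Lambda\le3\ell$, Lemma 3(b) finishes the argument. If $\Lambda>3\ell$, use in addition $at^2\Lambda\le K\ell^3n^{-3}$.

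Suppose $|t|>\Lambda$. Then $W_1\le B$ and $W_0\le K\min(W_1,1)$, so $EV_t^2\le K\ell EW_1$. Lemma 3(c) applies.

*Case 2: $t>t_0$.* On the event $u\le t_0$, the function $s\mapsto\tau_s$ is nondecreasing for $s\ge t_0$. Hence on this event

$$V_t^2-V_{t_0}^2\le6B(\tau_t-\tau_{t_0}).$$

The complementary event has probability at most $n^{-25}$. As $c\le1/6$, the inequality at $t_0$ implies the inequality at $t$.

*Case 3: $t=-\sigma$ with $\sigma>t_0$.* Put $P_\sigma=P(u>-\sigma)$. Then $P_\sigma\ge P(u>-1)\ge ca$. Since $f$ increases on the negative axis,

$$P(u>-\sigma/2)\ge P_\sigma/2,\qquad f\le2P_\sigma/\sigma\ \text{ on }(-\infty,-\sigma/2].$$

We split $E\tau_t$ into three parts.

If $u>-\sigma/2$, then

$$\rho^*(u+\sigma)-\rho^*(u)\ge\sigma/2-1-\log(1+\sigma)-K\sqrt\ell\ge12\ell$$

for large $n$. This part is at least $6\ell P_\sigma$.

If $-\sigma\le u\le-\sigma/2$ and $\tau_t<0$, then $h(u+\sigma)<h(u)\le\sigma$, so $0\le u+\sigma\le\sqrt{2\sigma}$. This part is at least $-B\sqrt{2\sigma}\cdot2P_\sigma/\sigma\ge-K\sqrt\ell P_\sigma$.

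If $u=-\sigma-w$ with $w>0$, then

$$V_t=|\tau_t|\le\log(1+\sigma/w)+\sqrt\ell f_{\alpha_0}(-w). \tag{7.3}$$

The logarithm has integral at most $\sigma(\ell+2)$ over $(0,n\sigma)$, and it is at most $1/n$ beyond. This part is therefore at least $-(2\ell+K)P_\sigma-1/n$.

Altogether $E\tau_t\ge3\ell P_\sigma-1/n$ for large $n$. The square of the right side of (7.3) has integral at most $K\sigma$, so $EV_t^2\le(9B^2+K)P_\sigma$. Also $a+\sqrt\ell a^2\le K\ell P_\sigma$. This proves the Lemma. ∎

Proof of Theorem 2. For the uncontaminated sample, let $s_i(\theta)$ and $v_i(\theta)$ be $\tau_t/B$ and $V_t/B$ evaluated at $u=u_i$, $t=\mathbf x_i'\theta$. Fix $c$ as in Lemma 4 and put

$$Z=\sup_\theta\Big\{cD(\theta)-B\sum_is_i(\theta)\Big\}\ge0.$$

We bound $EZ$ by the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Put $\eta=c/2$ and $g_i=s_i-\eta v_i^2$. By Lemma 4,

$$Z/B\le K+\sup_\theta\sum_i\big\{Eg_i-g_i-\eta(v_i^2+Ev_i^2)\big\}.$$

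Introducing an independent copy of the sample and independent random signs $\epsilon_i$, we obtain

$$EZ/B\le K+2E\sup_\theta\sum_i\big\{\epsilon_ig_i(\theta)-\eta v_i(\theta)^2\big\}. \tag{7.4}$$

Condition on the errors. As a function of $\mathbf x_i'\theta$, each $v_i$ is continuous, monotone on either half-line, and has values in $[0,3]$. On either half-line, the increments of $g_i$ are at most twice those of $v_i$ in absolute value. In particular $|g_i|\le2v_i$.

For each $i$, cut the line at zero and at no more than $6n$ other points, so that $v_i$ varies by at most $1/n$ on each piece. The corresponding hyperplanes divide $R^p$ into at most $(Kn^2)^p$ cells. On each cell the sum in (7.4) varies by at most $K$. For fixed $\theta$,

$$E_\epsilon\exp\Big\{\frac\eta2\sum_i(\epsilon_ig_i-\eta v_i^2)\Big\}\le1.$$

The expected maximum over one point of each cell is thus at most $(2/\eta)p\log(Kn^2)$. It follows that $EZ\le Kp\ell^2$.

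In the one-sample model we can do better. Consider $\theta\ge0$, the other half-line being identical, and put $\upsilon(\theta)=\sum v_i(\theta)^2$. For $0\le\theta_1\le\theta_2$,

$$\sum_i(g_i(\theta_2)-g_i(\theta_1))^2\le4(\upsilon(\theta_2)-\upsilon(\theta_1)).$$

So the vectors $(g_i(\theta))_i$ with $\upsilon(\theta)\le4^r$ have norm at most $2^{r+1}$ and can be covered by $1+4^{r+1}/x^2$ balls of radius $x$. Let $Y_r$ be the supremum of $|\sum\epsilon_ig_i|$ over these vectors. Dudley's entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Section 2.2) gives $E_\epsilon Y_r^4\le K16^r$.

The supremum in (7.4), taken over $\theta\ge0$, is at most $Y_0+\sum_{r\ge1}(Y_r-\eta4^{r-1})^+$. Its mean is bounded, because $(Y-x)^+\le Y^4/x^3$. Hence $EZ\le K\ell$ in this model.

Now compute $T$ from the contaminated sample and put $Z_1=Z+2kB$. For all $\theta$,

$$T(\beta_0+\theta,\beta_0)\ge cD(\theta)-Z_1.$$

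Since $T(\cdot,\cdot)$ is antisymmetric, $T(\beta_0)\le Z_1$. Therefore $T(\beta^T)\le Z_1+1$ and $cD(\beta^T-\beta_0)\le2Z_1+1$. If $T(\beta^T)>n\sqrt\ell$, then $D\le2n\sqrt\ell\le2(Z_1+1)$ everywhere. In both cases $D(\widetilde\beta_n-\beta_0)\le K(Z_1+1)$, and the Theorem follows. ∎

Proof of Theorem 4. In this proof the constants may also depend on $p$ and $\varepsilon$.

*Consistency of the initial estimate.* We have $a+\sqrt\ell a^2\ge c\ell^{(j-1)/2}\phi_j(\alpha)$ and $\|\theta\|_X^2\le\delta_n\theta'M_n\theta$. Also

$$\min\{(\mathbf x_i'\theta)^2,1\}\ge(\mathbf x_i'\theta)^2/\max(1,\|\theta\|_X^2).$$

Hence, on $\mathcal A_j$,

$$D(\theta)\ge c\,\ell^{(j-1)/2}(\lambda/\delta_n)\min(\|\theta\|_X^2,1).$$

By Theorem 2, $E\min(\|\widetilde\beta_n-\beta_0\|_X^2,1)$ is at most $K\delta_n\ell^2/\lambda$, which tends to zero under A2(i). Under A2(ii) it is at most $K\ell^{(3-j)/2}/(n\lambda)$. This also tends to zero, because either $\lambda\ge n^{-1/2}$ or $\ell\le2L$. In both cases $L\le\ell$ eventually and $\delta_n/(\lambda J_j)\to0$.

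*The covariance bound.* Change coordinates so that $\lambda J_jM_n=I_p$. Put

$$H=\sum_iS(\alpha_i)\mathbf x_i\mathbf x_i',\qquad U=\sum_iQ(\alpha_i)\mathbf x_i\mathbf x_i'.$$

Since $L^{-2}=o(J_j)$, Lemma 2(a) gives $2H-U\succeq(1-\varepsilon)I_p$ for large $n$. Thus $H^{-1}$ is bounded, $U\preceq2H$, and

$$H^{-1}UH^{-1}\preceq2H^{-1}-(1-\varepsilon)H^{-2}\preceq(1-\varepsilon)^{-1}I_p. \tag{7.5}$$

The vectors $\mathbf z_i=H^{-1/2}\mathbf x_i$ satisfy $\sum S(\alpha_i)\mathbf z_i\mathbf z_i'=I_p$ and

$$\zeta_n^2:=\max_i\|\mathbf z_i\|^2\le K\delta_n/(\lambda J_j)\to0.$$

*The Hessian.* Let $\widehat H(\theta)=\sum\psi'(u_i-\mathbf x_i'\theta)\mathbf z_i\mathbf z_i'$. By Lemma 2(b),

$$\|E\widehat H(\theta)-I_p\|\le K_0\|\theta\|_X\qquad\text{for }\|\theta\|_X\le1. \tag{7.6}$$

We claim that

$$E\sup_{\|\theta\|_X\le1}\|\widehat H(\theta)-E\widehat H(\theta)\|\le K\zeta_n. \tag{7.7}$$

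At $\theta=0$, each entry has variance at most $K_0\sum S(\alpha_i)\|\mathbf z_i\|^4\le K\zeta_n^2$. For the increments put $m_i=\sup_{|t|\le1}|\psi''(u_i-t)|$. Apply symmetrization and then, conditionally on the errors, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The expected supremum of each centered entry of $\widehat H(\theta)-\widehat H(0)$ is at most

$$4E\sup_{\|\theta\|_X\le1}\Big|\sum_i\epsilon_im_i\|\mathbf z_i\|^2\mathbf x_i'\theta\Big|.$$

Choose $p$ design vectors with the largest absolute determinant. By Cramer's rule, every $\mathbf x_i$ has coordinates in $[-1,1]$ in this basis. The last display is therefore at most $4p(\sum Em_i^2\|\mathbf z_i\|^4)^{1/2}\le K\zeta_n$, by Lemma 2(b). This proves (7.7).

*The expansion.* With probability tending to one, $\|\widetilde\beta_n-\beta_0\|_X\le r_0/2$ and $\widehat H\succeq I_p/4$ on $\|\theta\|_X\le2r_0$. Put

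$$\widehat v=H^{1/2}(\widehat\beta_n-\beta_0),\qquad \mathbf g=\sum_i\psi(u_i)\mathbf z_i.$$

By (4.1), $\mathbf g$ is centered, and $E\|\mathbf g\|^2=\operatorname{tr}(H^{-1}U)\le2p$. Comparing the objective at $\widehat\beta_n$ and at $\beta_0$ gives $\|\widehat v\|^2/8\le\mathbf g'\widehat v$. Hence $\widehat v=O_P(1)$ and $\|\widehat\beta_n-\beta_0\|_X\le\zeta_n\|\widehat v\|=o_P(1)$.

Thus, with probability tending to one, $\widehat\beta_n$ is an interior minimum and the gradient vanishes there. By (7.6) and (7.7), $\mathbf g=(I_p+o_P(1))\widehat v$, so that

$$\widehat\beta_n-\beta_0=H^{-1}\sum_i\psi(u_i)\mathbf x_i+o_P(1).$$

The summands are independent, centered and bounded by $K\zeta_n$. Their total covariance is $H^{-1}UH^{-1}$. The Lindeberg theorem, applied along subsequences on which this matrix converges, and (7.5) complete the proof. ∎
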